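\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DQ}{\mathrm{DQ}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Diff}{\mathrm{Diff}}

\title{Sharp Variance Bounds for Differences-In-Q's}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Differences-In-Q's (DQ) estimator of Farias, Li, Peng and Zheng for A/B tests whose units interfere through the state of a Markov chain. Their main theorem bounds its limiting standard deviation by a multiple of $(1-\lambda)^{-5/2}\log(1/\rho_{\min})$, where $\lambda$ is a mixing rate and $\rho_{\min}$ is the smallest stationary probability. We show that the correct worst-case order is the relaxation time $\tau$ of the chain. This removes $\rho_{\min}$ and lowers the exponent from $5/2$ to $1$. If the intervention moves transition probabilities by $\delta$, subtracting a baseline reduces the variance to order $\tau+\delta\tau^2$, and no estimator of the same quantity does better in the worst case. We also give matching upper and lower bounds for bias corrections of every order, and a finite-sample guarantee that does not require visiting every state.
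\end{abstract}

\section{Introduction}

Users of an online platform often draw on a shared resource, such as a pool of drivers or a stock of rentals. Treating one user then changes what later users find, and a comparison of treated and untreated outcomes can miss the average treatment effect (ATE) badly. Farias, Li, Peng and Zheng \cite{FLPZ} model such a platform as a Markov decision process (MDP) and propose comparing estimated $Q$-values instead. If the intervention changes transition probabilities by $\delta$, their DQ estimator has bias $O(\delta^2)$. We determine how much variance this correction costs.

\paragraph{Existing Guarantees:} For rewards bounded by one, two kinds of bound are available.

\noindent\textbf{1. The DQ estimator.} Let $P$ be the transition matrix during the experiment and $\rho$ its stationary law. Suppose that for some $C_0\ge1$ and $\lambda<1$,
\begin{equation}\label{eq:mix}
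\TV(P^k(s,\cdot),\rho)\le C_0\lambda^k\qquad\text{for all } s,k.
\end{equation}
Theorem 2 of \cite{FLPZ} states that DQ is asymptotically normal with standard deviation
\begin{equation}\label{eq:old}
\sigma_{\DQ}\le \mathrm{poly}(\log C_0)\,(1-\lambda)^{-5/2}\log(1/\rho_{\min}),\qquad \rho_{\min}=\min_s\rho(s).
\end{equation}

\noindent\textbf{2. Truncated returns.} Johari, Peng and Xing \cite{JPX} replace $Q$-values by sums of the next $k$ rewards. If each step contracts total variation by $\lambda$, they bound the variance after $T$ steps by $O(k(k+(1-\lambda)^{-1})/T)$. Their bound on the truncation bias falls below $T^{-1/2}$ when $k$ is of order $\log T/(1-\lambda)$. The variance bound is then $O((1-\lambda)^{-2}\log^2T/T)$.

\paragraph{Our Contributions:} Let $\tau$ be the relaxation time of $P$ (Section~\ref{sec:model}). Under \eqref{eq:mix} it is $O((1+\log C_0)/(1-\lambda))$, and it can be much smaller. Our results can be summarized as follows.

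\smallskip
\noindent\emph{The worst-case variance of DQ, and of each higher-order correction, is determined by $\tau$ and $\delta$. It does not depend on how many states there are or how rare they are.}
\smallskip

\noindent\textbf{1. Sharp Variance:} We prove $\sigma_{\DQ}=O(\tau)$ (\textbf{Theorem~\ref{th:main}}). A centered version of DQ, which has the same limit, has variance $O(\tau+\delta\tau^2)$.

\noindent\textbf{2. Finite Samples:} A value-iteration form of centered DQ attains this variance up to an explicit lower-order term that is free of $\rho_{\min}$ (\textbf{Theorem~\ref{th:finite}}).

\noindent\textbf{3. All Orders:} The $K$-th order correction has variance at most $C\tau\max\{1,C\delta\tau\}^K$, where $C$ does not depend on $K$ (\textbf{Theorem~\ref{th:K}}).

\noindent\textbf{4. Optimality:} All of these variance bounds are tight up to the values of the universal constants. The lower bounds for centered DQ and for the corrections apply to every estimator of the same quantities (\textbf{Theorem~\ref{th:lower}}).

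\subsection{An Illustrative Example}\label{sec:example}

Consider a queue holding $s\in\{0,\dots,N\}$ jobs. In each period a job leaves with probability $1/2$, or one joins with probability $1/8\pm\delta/2$, or nothing happens. The plus sign applies under treatment, $0<\delta<1/4$, and moves past a boundary are suppressed. Under a balanced A/B test, $\rho(s)\propto4^{-s}$ and we may take $\tau=8$ (Appendix~\ref{app:example}).

\paragraph{The Existing Analysis:} An error made at state $s$ enters DQ with a weight $z_1(s)$, the sensitivity of $\log\rho(s)$ to the treatment probability. The Entrywise Non-expansive Lemma of \cite{FLPZ} bounds $\max_s|z_1(s)|$ by a multiple of $\log(1/\rho_{\min})$. In the queue,
\[
z_1(s)=4\delta\Big(s-\sum_x x\rho(x)\Big),
\]
so the maximum really does grow like $\log(1/\rho_{\min})\asymp N$. The variance bound \eqref{eq:old} is therefore of order $N^2$ or more.

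\paragraph{Our Analysis:} The weight is large only at states that the chain seldom reaches. We bound its maximum along a typical trajectory of length about $\tau$. Over the same stretch of time, we bound the total noise in the value function. For the queue this gives $\sigma_{\DQ}=O(1)$ uniformly in $N$. Table~\ref{tab} lists the general results.

\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}\toprule
Estimator & Bound in \cite{FLPZ} & Worst case (this paper)\\\midrule
DQ & $O\big((1-\lambda)^{-5}\log^2(1/\rho_{\min})\big)$ & $\Theta(\tau^2)$\\
Centered DQ & & $\Theta(\tau+\delta\tau^2)$\\
$K$-th order DQ & none stated & $\Theta(\tau)\max\{1,\Theta(\delta\tau)\}^K$\\\bottomrule
\end{tabular}
\caption{Limiting variances for general MDPs with rewards bounded by one.}\label{tab}
\end{table}

\subsection{Related Literature}

The closest work is \cite{FLPZ}, from which we take the model, the estimator, the Taylor expansion of the ATE and the strategy of linearizing the estimator. Later papers develop Monte Carlo and doubly robust forms of DQ \cite{Douyin}, estimators that exploit queueing structure \cite{LJKW}, and truncated estimators with and without control variates \cite{JPX,ATPG}. The truncated estimators tolerate hidden states and nonstationarity, which our results do not.

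The limit of DQ is a policy gradient, and centering is the familiar baseline for such gradients \cite{GBB}. Kallus and Uehara \cite{KU} derive the efficient influence function of a policy gradient for episodes of length $H$, and they sketch its average-reward limit. Our first-order plug-in influence function is an instance of that formula. Their variance bound is $O(H^4)$, or $O(H^3)$ when normalized per transition and for average reward. Our contribution is the sharp bound on the size of these influence functions.

Several ingredients of the proofs are known. The relaxation time for nonreversible chains, and its connection with time averages and mixing, are due to Chatterjee \cite{Cha}. The backward recursion for $z_1$ appears in Morimura et al.\ \cite{Mor}. Using forward and backward martingales together to obtain a maximal inequality is an idea of Lyons and Zheng \cite{LZ}. Summing the variances of a value function along a trajectory is standard in reinforcement learning \cite{AMK}.

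\section{Model}\label{sec:model}

The state space $\Sscr$ is finite. Action $a\in\{0,1\}$ has a unichain transition matrix $P_a$, stationary law $\rho_a$, and reward function $r_a$ with $|r_a|\le r_{\max}$. Writing $\mu(f)=\sum_s\mu(s)f(s)$, we have $\mathrm{ATE}=\rho_1(r_1)-\rho_0(r_0)$.

\paragraph{The Experiment:} The actions $a_t$ are independent fair coin flips. We observe $s_0,\dots,s_T$, together with $a_t$ and $R_t=r_{a_t}(s_t)$ for $0\le t<T$. Put $\xi_t=2a_t-1$ and
\[
P=\tfrac12(P_1+P_0),\quad B=\tfrac12(P_1-P_0),\quad r=\tfrac12(r_1+r_0),\quad d=\tfrac12(r_1-r_0).
\]
We take $P$ to be irreducible, with stationary law $\rho$, and set $\Pi=\mathbf 1\rho^\top$. Expectations refer to the stationary experiment. The symbol $\norm{\cdot}_p$ denotes the $L^p$ norm of a random variable, the $L^p(\rho)$ norm of a function, or the induced norm of a matrix. The inner product of $L^2(\rho)$ is $\ip\cdot\cdot$, and the adjoint $P^*$ is the time reversal of $P$. The letters $C,c$ denote positive universal constants that may change from line to line.

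\begin{assumption}[Relaxation time and intervention size]\label{as}
The numbers $\tau\ge1$ and $\delta\in[0,1]$ satisfy $\norm{f-\rho(f)}_2\le\tau\norm{f-Pf}_2$ for all $f$, and $\TV(P_1(s,\cdot),P_0(s,\cdot))\le\delta$ for all $s$.
\end{assumption}

The choice $\delta=1$ is always valid. Condition \eqref{eq:mix} allows $\tau=2\lceil\log(16C_0)/(1-\lambda)\rceil$ by Lemma~\ref{lem:mix}. For reversible $P$, $\tau$ need only bound the inverse spectral gap, so $\tau=1/(1-\lambda)$ works whatever $C_0$ is.

Let $G=(I-P+\Pi)^{-1}-\Pi$. We will often use
\[
(I-P)G=G(I-P)=I-\Pi,\qquad G\mathbf1=B\mathbf1=0,\qquad \Pi G=0,\qquad \norm G_2\le\tau.
\]
The experiment has average reward $J=\rho(r)$ and value function $V=Gr$.

\section{The Variance of the DQ Estimator}

\subsection{The Estimator and Its Centered Version}

The idealized DQ estimator is the mean difference of the experiment's $Q$-values,
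\[
\theta=\sum_s\rho(s)\big(Q(s,1)-Q(s,0)\big)=2\rho(g),\qquad g=d+BV.
\]
As in \cite{FLPZ}, let $(\hat V,\hat J)$ minimize $\sum_s\big(\sum_{t:s_t=s}[R_t-\hat J+\hat V(s_{t+1})-\hat V(s_t)]\big)^2$. Let $\Diff(X_t)$ be the mean of $X_t$ over treated periods minus its mean over untreated periods. Define
\[
\hat\theta_{\DQ}=\Diff\big(R_t+\hat V(s_{t+1})\big),\qquad
\hat\theta_{\cen}=\Diff\big(R_t+\hat V(s_{t+1})-\hat V(s_t)\big).
\]
The first equals $\Diff(\hat Q(s_t,a_t))$ for the plug-in $\hat Q$, so it is the estimator of \cite{FLPZ}.\footnote{The appendix of \cite{FLPZ} replaces the two group sizes by $T/2$. If $\hat V$ has empirical mean zero, this adds $2J\xi_t$ to the linearization below and changes $\sigma_{\DQ}$ by at most $2r_{\max}$.}

\begin{theorem}[Sharp Variance of DQ]\label{th:main}
Under Assumption~\ref{as}, from any initial state, $\sqrt T(\hat\theta_{\DQ}-\theta)$ and $\sqrt T(\hat\theta_{\cen}-\theta)$ converge to centered normal laws. Their standard deviations satisfy
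\[
\sigma_{\cen}\le C\sqrt{\tau+\delta\tau^2}\;r_{\max},\qquad \big|\sigma_{\DQ}-2\norm V_2\big|\le\sigma_{\cen}.
\]
In particular, $\sigma_{\DQ}\le\big(2\tau+C\sqrt{\tau+\delta\tau^2}\big)r_{\max}$. Under \eqref{eq:mix},
\[
\sigma_{\DQ}\le C\,\frac{1+\log C_0}{1-\lambda}\,r_{\max}.
\]
\end{theorem}

The last display improves \eqref{eq:old} for the same estimator under the same hypothesis. By Theorem~\ref{th:lower}, the leading constant $2$ is exact as $\tau\to\infty$ and $\delta\to0$.

\subsection{A Finite-Sample Guarantee}

A limit theorem could hide a dependence on $\rho_{\min}$ in the sample size it needs. To exclude this, we estimate $V$ by $m$ steps of value iteration. Close the trajectory into a loop by setting $s'_t=s_{t+1}$ for $t<T-1$ and $s'_{T-1}=s_0$. On the states $s_0,\dots,s_{T-1}$, let $\hat V_0=0$ and let $\hat V_j(s)$ be the mean of $R_t+\hat V_{j-1}(s'_t)$ over $\{t<T:s_t=s\}$. With $\bar R=T^{-1}\sum_tR_t$, define
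\[
\hat\theta^{[m]}=\frac2T\sum_{t<T}\xi_t\big(R_t-\bar R+\hat V_m(s'_t)-\hat V_m(s_t)\big).
\]

\begin{theorem}[Finite-Sample Error]\label{th:finite}
Let $T\ge4$ and $s_0\sim\rho$. Let $m\ge2$ be even, with $\TV(P^{m/2}(s,\cdot),\rho)\le T^{-2}$ for all $s$. Then
\[
\Big|\,\norm{\hat\theta^{[m]}-\theta}_2-\frac{\sigma_{\cen}}{\sqrt T}\Big|\le C\,\frac{m^3|\Sscr|\log T}{T}\,r_{\max}.
\]
\end{theorem}

Under \eqref{eq:mix}, $m=2\lceil\log(C_0T^2)/(1-\lambda)\rceil$ suffices. In the queue, the error is $O(T^{-1/2})$ once $T$ exceeds a polynomial in $N$, although the rarest state has probability about $4^{-N}$. The proof is in Appendix~\ref{app:finite}.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proofmain}

In all proofs we scale so that $r_{\max}=1$. For a function $F$, let $D_tF=F(s_{t+1})-PF(s_t)$, a martingale difference. Define weights $z_0=\mathbf 1,z_1,z_2,\dots$ by
\[
\ip{z_i}f=\rho\big((BG)^if\big)\qquad\text{for all }f.
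\]
The following lemma, proved in Section~\ref{sec:product}, is the main step. Theorem~\ref{th:main} needs only the case $i=1$, $j=0$.

\begin{lemma}[Product Lemma]\label{lem:product}
There is a universal $C_1$ such that, with $y=C_1\max\{(\delta\tau)^{1/4},(\delta\tau)^{1/2}\}$, for all $i,j\ge0$ and all $f$,
\[
\norm{z_i}_4\le y^i,\qquad
\big\lVert z_i(s_0)\,D_0\big(G(BG)^jf\big)\big\rVert_2\le C\sqrt\tau\;y^{i+j}\norm f_\infty.
\]
\end{lemma}

We also need three elementary facts. Let $\eta_t=B(s_t,s_{t+1})/P(s_t,s_{t+1})$. Then $|\eta_t|\le1$, $\E[\eta_t\mid s_t]=0$ and $\E[|\eta_t|\mid s_t]\le\delta$. Since $BF(s_t)=\E[\eta_tD_tF\mid s_t]$, H\"older's inequality gives, for $p\ge2$,
\begin{equation}\label{eq:B}
|BF(s_t)|\le\delta^{1-1/p}\,\E\big[|D_tF|^p\mid s_t\big]^{1/p}.
\end{equation}
If $F=Gf$, then $F-PF=f-\rho(f)$, and so
\begin{align}
\sum_{t<k}D_tF&=F(s_k)-F(s_0)+\sum_{t<k}\big(f(s_t)-\rho(f)\big),\label{eq:tele}\\
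\norm{D_0F}_2^2&=\norm F_2^2-\norm{PF}_2^2=\ip{F+PF}{f-\rho(f)}\le2\tau\norm f_2^2.\label{eq:energy}
\end{align}

\paragraph{Linearization.} Here the MDP is fixed and $T\to\infty$. The empirical frequencies of $(s_t,a_t,s_{t+1})$ are within $O_p(T^{-1/2})$ of their limits. Expanding the two group means shows that, for any fixed function $X_t$ of this triple,
\begin{equation}\label{eq:diff}
\Diff(X_t)=\frac2T\sum_t\xi_t(X_t-\E X_0)+O_p(1/T).
\end{equation}
Define the temporal-difference error
\[
e_t=R_t-J+V(s_{t+1})-V(s_t)=\xi_td(s_t)+D_tV.
\]
It satisfies $\E[e_t\mid s_t]=0$ and $\E[\xi_te_t\mid s_t]=g(s_t)$. Let $\bar e(s)$ be its mean over visits to $s$, and let $\hat P$ be the empirical transition matrix.

With probability tending to one, $\hat P$ is irreducible, and then the least-squares problem has zero residual. In that case $U=\hat V-V$ satisfies $(I-\hat P)U=\bar e-(\hat J-J)\mathbf1$. Adding a constant to $\hat V$ changes neither estimator, so we take $\rho(U)=0$. Applying $G$ gives $U=G\bar e+G(\hat P-P)U$, hence $U=G\bar e+O_p(1/T)$. By \eqref{eq:diff} for the indicators of states, $\Diff(U(s_t))=O_p(1/T)$ and
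\[
\Diff(U(s_{t+1}))=2\rho(BU)+O_p(1/T)=2\ip{z_1}{\bar e}+O_p(1/T)=\frac2T\sum_tz_1(s_t)e_t+O_p(1/T).
\]
Therefore
\[
\hat\theta_{\cen}=\frac2T\sum_t\big(\xi_t+z_1(s_t)\big)e_t+O_p(1/T),\qquad
\hat\theta_{\DQ}=\hat\theta_{\cen}+\frac2T\sum_t\xi_tV(s_t)+O_p(1/T).
\]
Put $W=Gg$ and
\[
\psi^{\cen}_t=2\big[(\xi_t+z_1(s_t))e_t-g(s_t)+D_tW\big],\qquad \psi_t^{\DQ}=\psi^{\cen}_t+2\xi_tV(s_t).
\]
By \eqref{eq:tele},
\begin{equation}\label{eq:psi}
\frac1T\sum_t\psi^{\cen}_t=\frac2T\sum_t\big(\xi_t+z_1(s_t)\big)e_t-\theta+\frac2T\big(W(s_T)-W(s_0)\big).
\end{equation}
Both $\psi^{\cen}_t$ and $\psi^{\DQ}_t$ are bounded martingale differences, and their average conditional variances converge by the ergodic theorem. The martingale central limit theorem gives the two normal limits, with $\sigma_{\cen}=\norm{\psi_0^{\cen}}_2$ and $\sigma_{\DQ}=\norm{\psi_0^{\DQ}}_2$.

\paragraph{Bounding the variance with the Product Lemma.} By \eqref{eq:energy}, $\norm{D_0V}_2\le\sqrt{2\tau}$. By \eqref{eq:B}, it follows that $\norm g_2\le1+\sqrt{2\delta\tau}$. Hence
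\begin{align*}
\norm{\xi_0e_0-g(s_0)}_2&\le\norm{e_0}_2\le1+\sqrt{2\tau},\\
\norm{D_0W}_2&\le\sqrt{2\tau}\,\big(1+\sqrt{2\delta\tau}\big),\\
\norm{z_1(s_0)e_0}_2&\le\norm{z_1}_2+\norm{z_1(s_0)D_0V}_2\le C\sqrt\tau\,y.
\end{align*}
Since $y\le C\sqrt{1+\delta\tau}$, adding these bounds gives the claim for $\sigma_{\cen}$. The remaining claims follow from the triangle inequality, $\norm V_2\le\tau$ and Lemma~\ref{lem:mix}.\qed

\subsection{Proof of the Product Lemma}\label{sec:product}

Applying H\"older's inequality to a single step is wasteful, because $D_0V$ can be of order $\tau$ with probability $1/\tau$. We first average over a window of length $n=\lceil4\tau\rceil\le5\tau$ and apply H\"older's inequality afterwards.

\begin{lemma}[One window suffices]\label{lem:window}
Let $H$ be $P$ or $P^*$. If $\rho(f)=0$ and $2\le p<\infty$, then $\norm f_p\le2p\max_{k\le n}\norm{f-H^kf}_p$.
\end{lemma}
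\begin{proof}
Let $A=n^{-1}\sum_{k<n}H^k$. Then $A-\Pi$ equals $n^{-1}(I-P^n)G$ or its adjoint, so $\norm{A-\Pi}_2\le2\tau/n\le1/2$. For $\ell\ge0$ we thus have $\norm{A^\ell-\Pi}_2\le2^{-\ell}$, and also $\norm{A^\ell-\Pi}_\infty\le2$. Riesz--Thorin interpolation gives $\norm{A^\ell-\Pi}_p\le2\cdot4^{-(\ell+1)/p}$. These bounds sum to $2/(4^{1/p}-1)\le2p$. The claim follows from $f=\sum_{\ell\ge0}(A^\ell-\Pi)(f-Af)$.
\end{proof}

\begin{lemma}[Value functions over a window]\label{lem:forward}
Let $S(f)=\sum_{t<n}|f(s_t)|$ and $Y(f)=\sum_{t<n}D_t(Gf)$. For $2\le p<\infty$,
\[
\norm{Y(f)}_p\le9p\norm{S(f)}_p,\qquad \norm{S(BGf)}_4\le C\sqrt{\delta\tau}\,\norm{S(f)}_4.
\]
\end{lemma}
\begin{proof}
Let $F=Gf$. For $k\le n$,
\[
(F-P^kF)(s_0)=\E\Big[\sum_{t<k}f(s_t)\Bigm| s_0\Big]-k\rho(f),
\]
which has $L^p$ norm at most $2\norm{S(f)}_p$. Lemma~\ref{lem:window} gives $\norm F_p\le4p\norm{S(f)}_p$. By \eqref{eq:tele}, $\norm{Y(f)}_p\le(8p+2)\norm{S(f)}_p$, which proves the first claim. Next, \eqref{eq:B} and the Cauchy--Schwarz inequality give
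\[
S(BF)\le\sqrt{\delta n}\,\Big(\sum_{t<n}\E[(D_tF)^2\mid s_t]\Big)^{1/2}.
\]
The last factor has $L^4$ norm at most $C\norm{Y(f)}_4$ by Lemma~\ref{lem:mart}(c).
\end{proof}

\begin{lemma}[Weights over a window]\label{lem:backward}
Let $Z_i=\max_{0\le k\le n}|z_i(s_k)|$. For $i\ge1$,
\[
\norm{Z_i}_4\le C\max\{(\delta\tau)^{1/4},(\delta\tau)^{1/2}\}\,\norm{z_{i-1}}_4.
\]
\end{lemma}
\begin{proof}
Since $G\mathbf1=0$, we have $\rho(z_i)=0$. Since $BG(I-P)=B$, we have $\ip{z_i}{f}=\ip{z_i}{Pf}+\ip{z_{i-1}}{Bf}$ for all $f$. Equivalently,
\[
z_i(s_{t+1})=\E\big[z_i(s_t)+z_{i-1}(s_t)\eta_t\mid s_{t+1}\big].
\]
Let $M_k=\sum_{t<k}z_{i-1}(s_t)\eta_t$, which is a martingale in forward time. Induction on $k$ and the Markov property give
\begin{equation}\label{eq:back}
z_i(s_k)=\E[z_i(s_0)+M_k\mid s_k]=\E[z_i(s_0)+M_k\mid s_k,\dots,s_n].
\end{equation}
The first equality says that $(z_i-P^{*k}z_i)(s_k)=\E[M_k\mid s_k]$. Lemma~\ref{lem:window} with $H=P^*$ therefore gives $\norm{z_i}_4\le8\norm{M_n}_4$.

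Now put $X=|z_i(s_0)|+\max_{k\le n}|M_k|$. The second equality in \eqref{eq:back} gives $|z_i(s_k)|\le\E[X\mid s_k,\dots,s_n]$, and the right side is a martingale in backward time. Doob's inequality, used once in each direction, gives
\[
\norm{Z_i}_4\le\tfrac43\norm X_4\le\tfrac43\big(8+\tfrac43\big)\norm{M_n}_4.
\]
Finally, $\E[\eta_t^2\mid s_t]$ and $\E[\eta_t^4\mid s_t]$ are at most $\delta$. By Lemma~\ref{lem:mart}(c),
\[
\E M_n^4\le C\,\E\Big(\delta\sum_{t<n}z_{i-1}(s_t)^2\Big)^2+C\delta n\norm{z_{i-1}}_4^4\le C(\delta^2n^2+\delta n)\norm{z_{i-1}}_4^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Take $C_1$ larger than the constants in Lemmas~\ref{lem:forward} and~\ref{lem:backward}. By induction,
\[
\norm{z_i}_4\le\norm{Z_i}_4\le y^i,\qquad \norm{S((BG)^jf)}_4\le ny^j\norm f_\infty.
\]
Let $F=G(BG)^jf$. Stationarity and the Cauchy--Schwarz inequality give
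\[
n\norm{z_i(s_0)D_0F}_2^2=\E\sum_{t<n}z_i(s_t)^2(D_tF)^2\le\norm{Z_i}_4^2\,\Big\lVert\sum_{t<n}(D_tF)^2\Big\rVert_2.
\]
By Lemma~\ref{lem:mart}(b) and Lemma~\ref{lem:forward}, the last factor is at most $C\norm{Y((BG)^jf)}_4^2\le Cn^2y^{2j}\norm f_\infty^2$. Divide by $n$ and use $n\le5\tau$.
\end{proof}

\section{The Price of Correcting Bias}

We now ask what further bias corrections cost, and whether other estimators could be cheaper.

\subsection{Corrections of Every Order}

Truncating the Taylor expansion of the ATE in \cite{FLPZ} at order $K\ge0$ gives
\[
\theta_K=\sum_{k=0}^K\rho\Big((BG)^k\big(r_1-(-1)^kr_0\big)\Big).
\]
Here $\theta_0$ is the limit of the Naive estimator $\Diff(R_t)$, and $\theta_1=\theta$. Let $\hat\theta_K$ be the same expression evaluated at the empirical transition matrices $\hat P_0,\hat P_1$. It is well defined, and all rewards have been observed, with probability tending to one.

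\begin{theorem}[Variance of $K$-th Order DQ]\label{th:K}
Under Assumption~\ref{as}, for each $K\ge0$ we have $\sqrt T(\hat\theta_K-\theta_K)\to\mathcal N(0,\sigma_K^2)$ in distribution, with
\[
\sigma_K^2\le C\tau\max\{1,C\delta\tau\}^K\,r_{\max}^2.
\]
The constant $C$ does not depend on $K$. Moreover, $\sigma_1\le\min\{\sigma_{\cen},\sigma_{\DQ}\}$.
\end{theorem}

\subsection{Matching Lower Bounds}

Let $\mathcal M(\tau,\delta)$ be the class of MDPs that satisfy Assumption~\ref{as} with $r_{\max}=1$.

\begin{theorem}[Optimality]\label{th:lower}
Let $\tau\ge16$, $\delta\in[0,1]$ and $K\ge0$.
\begin{itemize}
\item[(a)] Some MDP in $\mathcal M(\tau,\delta)$ has $\sigma_{\DQ}\ge2\tau$.
\item[(b)] Some MDP in $\mathcal M(\tau,\delta)$ has $\sigma_K^2\ge c\tau\max\{1,c\delta\tau\}^K$.
\item[(c)] Every estimator $\tilde\theta$ based on a stationary experiment of length $T\ge\tau$ satisfies
\[
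\sup_{\mathcal M(\tau,\delta)}T\,\E(\tilde\theta-\theta_K)^2\ge c\tau\max\{1,c\delta\tau\}^K.
\]
\end{itemize}
All three statements remain true if we also require \eqref{eq:mix} with $C_0=1$ and $\lambda=1-1/\tau$.
\end{theorem}

Part (a) shows that the exponent of $1/(1-\lambda)$ in Theorem~\ref{th:main} cannot be lowered. Parts (b) and (c) with $K=1$ show that the order $\tau+\delta\tau^2$ of centered DQ is optimal. The proofs are in Appendices~\ref{app:K} and~\ref{app:lower}.

\section{Discussion: Bias-Variance Tradeoffs}

The bias can also be controlled by the relaxation time. For comparison with unbiased estimation, recall the Cram\'er--Rao bound of \cite[Theorem 3]{FLPZ}. With $V^{(a)}$ the value function of $(P_a,r_a)$, it is
\[
\sigma_{\rm off}^2=2\sum_{a\in\{0,1\}}\sum_s\frac{\rho_a(s)^2}{\rho(s)}\operatorname{Var}_{s'\sim P_a(s,\cdot)}V^{(a)}(s').
\]

\begin{theorem}[Small Interventions]\label{th:bias}
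Under Assumption~\ref{as}, if $0<\delta\tau\le c$, then for every $K\ge0$,
\[
|\mathrm{ATE}-\theta_K|\le4\Big(C\delta\tau\log\frac1{\delta\tau}\Big)^{K+1}r_{\max},\qquad
\max\{\sigma_K^2,\sigma^2_{\rm off}\}\le C\tau\,r_{\max}^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bias}. The product $\delta\tau$ thus separates two regimes. When it is small, corrections of all orders have the same worst-case order of variance as estimating the Naive limit $\theta_0$. In particular, the exponentially large $\sigma_{\rm off}$ exhibited in \cite{FLPZ} requires $\delta\tau$ to be bounded away from zero. When $\delta\tau$ is large, the worst-case variance grows geometrically in $K$, with a ratio of order $\delta\tau$.

\section{Conclusion}

The worst-case limiting variance is of order $\tau^2$ for DQ and of order $\tau+\delta\tau^2$ for centered DQ. A single lemma gives these bounds and their analogues at every order. Our lower bounds concern the quantities $\theta_K$ that these estimators target, and we make no minimax claim for the ATE itself. We also have not tried to optimize the remainder in Theorem~\ref{th:finite}.

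\appendix

\section{Analysis of the Example}\label{app:example}

The chain $P$ is reversible. Let $\nabla f(s)=f(s+1)-f(s)$ for $0\le s<N$, and let $\nabla f(-1)=\nabla f(N)=0$. For $0\le s<N$,
\[
\nabla(Pf)(s)=\tfrac18\nabla f(s+1)+\tfrac38\nabla f(s)+\tfrac12\nabla f(s-1).
\]
The nontrivial eigenvalues of $P$ are those of this tridiagonal Toeplitz matrix, namely $\frac38+\frac12\cos\frac{\pi j}{N+1}$ for $1\le j\le N$. They lie in $[-1/8,7/8]$. Hence $\tau=8$ is valid, and $\TV(P^k(s,\cdot),\rho)\le\rho_{\min}^{-1/2}(7/8)^k$. Theorem~\ref{th:finite} thus applies with $m=O(N+\log T)$.

The stationary law of $P+\varepsilon B$ is proportional to $(1/4+\varepsilon\delta)^s$, and its derivative at $\varepsilon=0$ is $\rho^\top BG$. Dividing by $\rho$ gives the formula for $z_1$.

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

\paragraph{Preliminary bounds.} By Lemma~\ref{lem:mix}, for $k\ge m/2$,
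\begin{equation}\label{eq:tail}
\norm{P^k-\Pi}_\infty\le2/T^2,\qquad\norm{P^k-\Pi}_2\le2/T.
\end{equation}
Summing $G=\sum_{k\ge0}(P^k-\Pi)$ in blocks of length $m/2$ gives $\norm G_\infty\le2m$ and $\norm G_2\le m$. Hence $\norm V_\infty\le2m$ and $\norm W_\infty\le6m^2$.

Let $h(s)=\E[\xi_0\mid s_1=s]$ and $h_k=P^{*k}h$. Then $|h_k|\le1$, $\rho(h)=0$ and $\ip hf=\rho(Bf)$. It follows that $z_1=G^*h=\sum_{k\ge0}h_k$ and $\norm{z_1}_2\le m$.

On functions of the visited states, put $\ip f{f'}_T=T^{-1}\sum_tf(s_t)f'(s_t)$, with norm $|\cdot|_T$. For a function $\phi(s,a,s')$, its \emph{forward average} at $s$ is the mean of $\phi(s_t,a_t,s'_t)$ over $\{t:s_t=s\}$. Its \emph{backward average} is the mean over $\{t:s'_t=s\}$. Because the trajectory is closed, these two sets have the same size $N_s$.

\begin{lemma}\label{lem:cell}
Let $|\phi|\le1$ and $\epsilon=\sqrt{|\Sscr|\log T/T}$. If $\E[\phi(s_0,a_0,s_1)\mid s_0]=0$, the forward average $\bar\phi$ satisfies $\big\lVert|\bar\phi|_T\big\rVert_4\le C\epsilon$. If $\E[\phi(s_0,a_0,s_1)\mid s_1]=0$, the backward average satisfies the same bound.
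\end{lemma}
\begin{proof}
Extend the stationary process to all integer times. In the forward case, the values of $\phi$ on successive transitions out of $s$ are i.i.d.\ with mean zero, by the strong Markov property. In the backward case, the same holds for transitions into $s$, read backward from time $T$. Let $X_s$ be the maximum over $1\le j\le T$ of the squared $j$-th partial sum divided by $j$. Hoeffding's inequality gives $\Pr(X_s>u)\le2Te^{-u/2}$, so $\norm{X_s}_2\le C\log T$.

For a visited state, $N_s\bar\phi(s)$ differs by at most $2$ from such a partial sum with at most $\min\{T,N_s+1\}$ terms. Thus $N_s\bar\phi(s)^2\le4X_s+8$. Summing over $s$ gives $\big\lVert T|\bar\phi|_T^2\big\rVert_2\le C|\Sscr|\log T$.
\end{proof}

\paragraph{An exact decomposition.} In this appendix, $\hat Pf$ is the forward average of $f(s')$ and $\hat P^*f$ is the backward average of $f(s)$. These operators are adjoint contractions for $\ip\cdot\cdot_T$. Put $U_j=V-P^jV$ and
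\[
e^j(s,a,s')=r_a(s)-J+U_{j-1}(s')-U_j(s).
\]
Then $|e^j|\le Cm$, and $e^j$ has conditional mean zero given $s$. Let $\bar e^j$ be its forward average. The function $\Delta_j=\hat V_j-jJ-U_j$ satisfies $\Delta_j=\bar e^j+\hat P\Delta_{j-1}$ and $\Delta_0=0$. Hence $\Delta_m=\sum_{k<m}\hat P^k\bar e^{m-k}$.

Let $\hat h$ be the backward average of $\xi$ minus its forward average. For every $f$, we have $T^{-1}\sum_t\xi_t(f(s'_t)-f(s_t))=\ip{\hat h}f_T$. Therefore $\hat\theta^{[m]}/2=I_1+I_2+I_3$, where
\begin{gather*}
I_1=\frac1T\sum_t\xi_t\big(R_t-\bar R+U_m(s'_t)-U_m(s_t)\big),\\
I_2=\sum_{k<m}\ip{h_k}{\bar e^{m-k}}_T,\qquad
I_3=\sum_{k<m}\ip{\hat P^{*k}\hat h-h_k}{\bar e^{m-k}}_T.
\end{gather*}

\paragraph{The term $I_1$.} Replacing $s'_{T-1}$ by $s_T$ and $U_m$ by $V$ changes $I_1$ by at most $Cm/T$, using \eqref{eq:tail}. Since $T(\bar R-J)=\sum_te_t+V(s_0)-V(s_T)$, Lemma~\ref{lem:mart}(c) gives $\norm{\bar R-J}_4\le Cm/\sqrt T$. It also gives $\norm{T^{-1}\sum_t\xi_t}_4\le C/\sqrt T$. Hence
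\[
\Big\lVert I_1-\frac1T\sum_t\xi_te_t\Big\rVert_2\le Cm/T.
\]

\paragraph{The term $I_2$.} Write $e^j_t=e^j(s_t,a_t,s_{t+1})$. Replacing $s'_{T-1}$ by $s_T$ shows that $I_2$ is within $Cm^2/T$ of $T^{-1}\sum_t\sum_{k<m}h_k(s_t)e_t^{m-k}$. Moreover,
\[
\sum_{k<m}h_k(s_t)e_t^{m-k}-z_1(s_t)e_t=\sum_{k<m}h_k(s_t)\big(e_t^{m-k}-e_t\big)-(P^{*m}z_1)(s_t)\,e_t.
\]
We bound the right side using \eqref{eq:tail}. For $k<m/2$, we have $|e^{m-k}_t-e_t|\le Cm/T^2$. For $k\ge m/2$, we have $\norm{h_k}_2\le2/T$ and $|e^{m-k}_t-e_t|\le Cm$. Finally, $\norm{P^{*m}z_1}_2\le2m/T$ and $|e_t|\le Cm$. Hence
\[
\Big\lVert I_2-\frac1T\sum_tz_1(s_t)e_t\Big\rVert_2\le Cm^2/T.
\]

\paragraph{The term $I_3$.} Telescoping gives
\[
\hat P^{*k}\hat h-h_k=\hat P^{*k}(\hat h-h)+\sum_{j=1}^k\hat P^{*(k-j)}\big(\hat P^*h_{j-1}-h_j\big).
\]
Here $\hat h-h$ is the backward average of $\xi-h(s')$ minus the forward average of $\xi$. Also, $\hat P^*h_{j-1}-h_j$ is the backward average of $h_{j-1}(s)-h_j(s')$. Each of these functions is bounded by $2$ and has the conditional mean required by Lemma~\ref{lem:cell}. So for $k<m$,
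\[
\big\lVert|\hat P^{*k}\hat h-h_k|_T\big\rVert_4\le Cm\epsilon,\qquad\big\lVert|\bar e^{m-k}|_T\big\rVert_4\le Cm\epsilon.
\]
The Cauchy--Schwarz inequality gives $\norm{I_3}_2\le Cm^3\epsilon^2$.

Combining the three bounds with \eqref{eq:psi} gives
\[
\Big\lVert\hat\theta^{[m]}-\theta-\frac1T\sum_t\psi_t^{\cen}\Big\rVert_2\le Cm^3\epsilon^2.
\]
Martingale differences are orthogonal, so $\norm{T^{-1}\sum_t\psi^{\cen}_t}_2=\sigma_{\cen}/\sqrt T$.\qed

\section{Proof of Theorem~\ref{th:K}}\label{app:K}

\paragraph{Linearization.} The quantity $\theta_K$ is a smooth function of $(P_0,P_1)$ near the true value. Consider a direction $(\dot P_0,\dot P_1)$ with zero row sums, and let $\dot P,\dot B$ be the induced directions. Differentiating $\rho^\top P=\rho^\top$ and $(I-P)G=I-\Pi$ gives $\dot\rho^\top=\rho^\top\dot PG$ and $B\dot G=BG\dot PG$. With $F_j=G(BG)^jf$, the product rule shows that the derivative of $\rho((BG)^kf)$ is
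\[
\sum_{i+j=k}\ip{z_i}{\dot PF_j}+\sum_{i+j=k-1}\ip{z_i}{\dot BF_j}.
\]
Write $\tilde DF=F(s')-P_aF(s)$ and $\xi=2a-1$. Define
\[
\phi_{k,f}(s,a,s')=\sum_{i+j=k}z_i(s)\tilde DF_j+\xi\sum_{i+j=k-1}z_i(s)\tilde DF_j,\qquad
\psi^K=\sum_{k\le K}\phi_{k,\;r_1-(-1)^kr_0}.
\]
Then $\psi^K$ has conditional mean zero given $(s,a)$, and
\begin{equation}\label{eq:grad}
\dot\theta_K=\sum_{s,a,s'}\tfrac12\rho(s)\,\dot P_a(s,s')\,\psi^K(s,a,s').
\end{equation}
Taking $\dot P_a=\hat P_a-P_a$ gives $\hat\theta_K-\theta_K=T^{-1}\sum_t\psi^K(s_t,a_t,s_{t+1})+O_p(1/T)$. The martingale central limit theorem gives the normal limit, with $\sigma_K=\norm{\psi^K}_2$.

\paragraph{Bounding $\sigma_K$.} A conditional mean minimizes squared error, so $\E[(\tilde DF)^2\mid s_0]\le\E[(D_0F)^2\mid s_0]$. Lemma~\ref{lem:product} now gives
\[
\sigma_K\le C\sqrt\tau\sum_{k\le K}(k+1)y^k\le C\sqrt\tau\,\max\{1,2y\}^K\sum_{k\ge0}(k+1)2^{-k}.
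\]
If $\delta\tau\ge1$, then $(2y)^2=4C_1^2\delta\tau$. If $\delta\tau<1$ and $2y>1$, then $(2y)^2\le(2y)^4=16C_1^4\delta\tau$. So $\max\{1,2y\}^2\le\max\{1,C\delta\tau\}$ in all cases, which proves the bound.

Finally, $\psi^1=2[(\xi+z_1(s))\tilde DV+\tilde DW]$. This is what remains of $\psi^{\cen}$, and also of $\psi^{\DQ}$, after subtracting the conditional mean given $(s,a)$. Hence $\sigma_1\le\min\{\sigma_{\cen},\sigma_{\DQ}\}$.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{Part (a).} Take $\Sscr=\{-1,1\}$ with $\rho$ uniform, $P_0=P_1=(1-1/\tau)I+\Pi/\tau$, and $r_0(s)=r_1(s)=s$. Assumption~\ref{as} holds, as does \eqref{eq:mix} with $C_0=1$ and $\lambda=1-1/\tau$. Here $V(s)=\tau s$ and $g=z_1=0$. Thus $\psi^{\DQ}_0=2\xi_0(e_0+V(s_0))$, and $\sigma_{\DQ}^2=4(\E e_0^2+\tau^2)\ge4\tau^2$.

\paragraph{The construction for (b) and (c).} We use a walk on the cycle $\mathbb Z_N$ that restarts from an unknown law. Put $q=8/\tau\le1/2$, $x=\delta/q$, and
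\[
(\alpha,N)=\begin{cases}(\delta,\lceil2\pi\sqrt x\rceil)&\text{if }x\ge576,\\(0,4)&\text{otherwise,}\end{cases}\qquad\omega=\frac{2\pi}N.
\]
Let $H_a$ move $s$ to $s+2a-1$ with probability $\alpha$ and stay put otherwise. For $|\beta|<1$, define
\[
\nu_\beta(s)=\frac{1+\beta\cos\omega s}N,\qquad P_a^\beta=(1-q)H_a+q\mathbf1\nu_\beta^\top.
\]
The two kernels are within $\delta$ in total variation. Coupling at the first restart gives \eqref{eq:mix} with $C_0=1$ and $\lambda=1-q\le1-1/\tau$. Since $2\lceil(\log16)/q\rceil\le\tau$, Lemma~\ref{lem:mix} shows that Assumption~\ref{as} holds.

Let $\chi(s)=e^{\mathrm i\omega s}$ and
\[
\kappa=q+(1-q)\alpha(1-\cos\omega),\qquad b=(1-q)\alpha\sin(\omega)/\kappa.
\]
Since $\nu_\beta(\chi)=\beta/2$, we have $(I-P)\chi=\kappa\chi-q\beta/2$ and $B\chi=\mathrm ib\kappa\chi$. Therefore
\[
\rho(\chi)=\frac{q\beta}{2\kappa},\qquad BG\chi=\mathrm ib\chi.
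\]

If $x<576$, take $r_1=-r_0=\cos\omega s$. Then $B=0$, $\kappa=q$ and $\theta_K=\beta$.

If $x\ge576$, take $r_1=-r_0=\cos\omega s$ for even $K$, and $r_1=r_0=\sin\omega s$ for odd $K$. Then
\[
\theta_K=\pm\frac{q\beta}\kappa\big(b^K-b^{K-2}+b^{K-4}-\cdots\big),
\]
where the sum runs over nonnegative exponents. We have $\frac12x^{-1/2}\le\omega\le x^{-1/2}$. Thus $\kappa\le q+\delta\omega^2/2\le3q/2$, and $b\ge x\omega/6\ge\sqrt x/12\ge2$. The alternating sum is therefore at least $\frac34b^K$.

In both cases $\theta_K=\Gamma\beta$, where $\Gamma$ does not depend on $\beta$ and
\[
\Gamma^2\ge\tfrac14\max\{1,x/576\}^K,\qquad x=\delta\tau/8.
\]

\paragraph{Part (b).} Differentiate at $\beta=0$. There $\dot P_a(s,s')=q\cos(\omega s')/N$ and $P_a(s,s')\ge q/N$. By \eqref{eq:grad} and the Cauchy--Schwarz inequality,
\[
\Gamma^2\le\sigma_K^2\sum_{s,a,s'}\tfrac12\rho(s)\frac{\dot P_a(s,s')^2}{P_a(s,s')}\le\frac q2\,\sigma_K^2.
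\]
Hence $\sigma_K^2\ge\tau\Gamma^2/4$.

\paragraph{Part (c).} We have $\mathrm{KL}(\nu_\beta\Vert\nu_0)\le\sum_s(\nu_\beta(s)-\nu_0(s))^2/\nu_0(s)=\beta^2/2$. By convexity, each transition contributes at most $q\beta^2/2$ to the divergence between the experiments with parameters $\beta$ and $0$. The stationary law is the image of $\nu_\beta$ under the kernel $\sum_kq(1-q)^k((H_0+H_1)/2)^k$, which does not depend on $\beta$. So the initial state contributes at most $\beta^2/2$.

Choose $\beta^2=1/(1+qT)\ge\tau/(9T)$. The total divergence is at most $1/2$, so by Pinsker's inequality the two experiments are within $1/2$ in total variation. Le Cam's two-point bound \cite[Chapter 2]{Tsy} states that, if two targets differ by $\Delta$, the larger of the two mean squared errors is at least $\Delta^2(1-\TV)/8$. Here this is at least $\Gamma^2\beta^2/16\ge\tau\Gamma^2/(144T)$.\qed

\section{Proof of Theorem~\ref{th:bias}}\label{app:bias}

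Consider the map that sends a random variable to its sequence of martingale differences. It has norm at most $1$ from $L^2$ to $\ell^2(L^2)$ and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. Riesz--Thorin interpolation and Lemma~\ref{lem:forward} give, for $2\le p<\infty$,
\[
n^{1/p}\norm{D_0(Gf)}_p\le2\norm{Y(f)}_p\le18pn\norm f_p.
\]
By \eqref{eq:B}, $\norm{BG}_p\le18p(\delta n)^{1-1/p}$. Take $p=\log(1/(\delta\tau))$. If $c$ is small enough, then $p\ge2$, $y\le1/2$, and
\[
\norm{BG}_p\le90e\,\delta\tau\log\frac1{\delta\tau}\le\frac12.
\]
Since $f-\rho(f)=(I-P_1)Gf+BGf$, we have $\rho_1(f)=\rho(f)+\rho_1(BGf)$. Iterating gives $\rho_1(f)=\sum_{k\ge0}\rho((BG)^kf)$. The same holds for $\rho_0$ with $-B$ in place of $B$. Thus $|\mathrm{ATE}-\theta_K|\le2\sum_{k>K}\norm{BG}_p^k$, which proves the bias bound.

The bound on $\sigma_K$ is contained in Theorem~\ref{th:K}. For $\sigma_{\rm off}$, the series above gives $\rho_1/\rho=\sum_iz_i$. The function $F=\sum_jG(BG)^jr_1$ satisfies $F=G(r_1+BF)$. So $(I-P_1)F-r_1$ is constant, and $F$ equals $V^{(1)}$ up to a constant. Since $P_1\le2P$ entrywise, the $a=1$ part of $\sigma_{\rm off}^2$ is at most
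\[
4\Big\lVert\sum_{i,j}z_i(s_0)D_0\big(G(BG)^jr_1\big)\Big\rVert_2^2\le C\tau\Big(\sum_{i,j}y^{i+j}\Big)^2\le C\tau,
\]
by Lemma~\ref{lem:product}. The $a=0$ part differs only by signs.\qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:mix}
If $\TV(P^k(s,\cdot),\rho)\le\varepsilon$ for all $s$, then $\norm{P^k-\Pi}_\infty\le2\varepsilon$ and $\norm{P^k-\Pi}_2\le2\sqrt\varepsilon$. Under \eqref{eq:mix}, the choice $\tau=2\lceil\log(16C_0)/(1-\lambda)\rceil$ is valid in Assumption~\ref{as}.
\end{lemma}
\begin{proof}
The first bound is immediate. The second follows by interpolating it with $\norm{P^k-\Pi}_1\le2$. For $k=\lceil\log(16C_0)/(1-\lambda)\rceil$, we may take $\varepsilon=1/16$. If $\rho(f)=0$, then
\[
\norm f_2\le\norm{f-P^kf}_2+\tfrac12\norm f_2\le k\norm{f-Pf}_2+\tfrac12\norm f_2.\qedhere
\]
\end{proof}

\begin{lemma}[Doob, Burkholder, Rosenthal; {\cite[Theorems 2.2, 2.10, 2.12]{HH}}]\label{lem:mart}
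Let $(M_k)_{k\le n}$ be a martingale for a filtration $(\mathcal F_k)$, with increments $X_t=M_{t+1}-M_t$.
\begin{itemize}
\item[(a)] $\norm{\max_{k\le n}|M_k|}_4\le\frac43\norm{M_n}_4$.
\item[(b)] If $M_0=0$, then $\E\big(\sum_tX_t^2\big)^2\le C\,\E M_n^4$.
\item[(c)] If $M_0=0$, then $c\,\E M_n^4\le\E\big(\sum_t\E[X_t^2\mid\mathcal F_t]\big)^2+\sum_t\E X_t^4\le C\,\E M_n^4$.
\end{itemize}
\end{lemma}

\end{document}
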